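# A Short Proof of Nonstationary Repulsion for a Projected Gradient Method on Normal Maps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ferris and Ralph proposed an algorithm for nonlinear complementarity problems that reduces the residual of the normal map by searching one orthant and $n$ rays. Their main theorem states that, for a continuously differentiable function, the algorithm is well defined and has nonstationary repulsion. We give a short, self-contained proof of this theorem under the same assumptions. Descent is verified at a single nonstationary point and carried to its neighbors by continuity, with no uniform approximation estimates. It follows that every limit point is a Gauss–Newton point, provided the algorithm is halted if an iterate is already such a point. An example shows that this proviso cannot be dropped.

## 1 Introduction

Given a continuously differentiable function $f:\mathbb R^n_+\to\mathbb R^n$, the nonlinear complementarity problem asks for a vector $z$ with

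$$z\ge 0,\qquad f(z)\ge 0,\qquad \langle f(z),z\rangle=0. \tag{NCP}$$

Write $x_+$ for the projection of $x$ onto $\mathbb R^n_+$. The solutions of (NCP) are the vectors $x_+$ for which $x$ is a zero of Robinson's normal map [8],

$$f_+(x)\stackrel{\rm def}{=} f(x_+)+x-x_+ .$$

One may therefore try to minimize the residual $\theta(x)\stackrel{\rm def}{=}\frac12\|f_+(x)\|^2$. This function is smooth on each orthant, but up to $2^n$ orthants meet at a point.

Algorithm 2 of Ferris and Ralph [5] linearizes $f$ at the current iterate, takes projected gradient steps for the resulting model on one orthant and $n$ rays, and then backtracks along these $n+1$ paths. Their main result [5, Theorem 4.3] is that the algorithm is well defined and has *nonstationary repulsion* (NSR): from any iterate close enough to a nonstationary point $\bar x$, one step brings the residual below $\theta(\bar x)$. Only continuous differentiability of $f$ is assumed.

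The proof in [5] introduces neighborhoods in a space of $C^1$ functions, defined through moduli of continuity. It establishes descent and step size estimates uniformly over these neighborhoods, using monotonicity results of Calamai and Moré [4], and then bounds the linearization error uniformly in the base point [5, Definition 3.3, Lemma 3.4, Proposition 3.5 and Lemma 4.2]. Rays and orthants are treated as separate cases, the second in outline. Three observations allow us to dispense with all of this.

(i) The orthant and the rays are all products of intervals. One coordinate formula describes the $n+1$ paths, and they can be treated together.

(ii) The model is quadratic on each orthant. This gives an explicit lower bound on the initial step sizes.

(iii) Backtracking by a factor $\sigma$ cannot jump over an interval $[\sigma a,a]$. This interval is compact, so if the acceptance test holds strictly on it at $\bar x$, then it holds on it near $\bar x$. Hence the path search needs to be analyzed only at $\bar x$, where the definition of a derivative suffices.

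Section 2 recalls Gauss–Newton points and the model. Section 3 describes the paths and proves two short lemmas. Section 4 states the algorithm, proves the theorem (Theorem 4.2) and its consequence for limit points (Corollary 4.3), and ends with two examples.

We know of no earlier proof of the theorem besides the original, but several of our ingredients are borrowed. Lemma 3.2 reproves the part of [5, Proposition 2.3] that we need. The interval $[\sigma a,a]$, and the argument that a path with such an interval survives the search, appear in [5] at inequality (26). What changes here is how the interval is obtained. Fixing a step that works at a limit point and appealing to continuity is a classical way to analyze Armijo rules; see Polak [7]. The coordinate description of the paths and the quadratic bound on step sizes are standard for gradient projection; see Bertsekas [2].

In more recent work, Olikier and Waldspurger [6, Section 5.1] use a similar interval of steps for projected gradient descent on closed sets. Beck and Hallak [1] and Birgin and Martínez [3] reduce stationarity to finitely many one-dimensional tests for other classes of problems. No result from these papers is used below.

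Norms are Euclidean, $e^i$ is the $i$th unit vector, $\pi_C$ is the projection onto $C$, and orthants are closed. Throughout, $f$ is $C^1$ on $\mathbb R^n_+$: it is continuous there, it is differentiable in the interior, and its Jacobian $\nabla f$ extends continuously to the boundary. The formula $f(v)-f(u)=\int_0^1\nabla f(u+t(v-u))(v-u)\,dt$ then holds on all of $\mathbb R^n_+$ by continuity, so first-order expansions are valid at boundary points as well.

## 2 Gauss–Newton Points and the Model

The model of $\theta$ based at $x$ is

$$A_x(z)\stackrel{\rm def}{=}\tfrac12\|L_x(z)\|^2,\qquad L_x(z)\stackrel{\rm def}{=}f(x_+)+\nabla f(x_+)(z_+-x_+)+z-z_+ .$$

On an orthant $Q$ we have $z_+=Pz$ for a diagonal matrix $P$ of zeros and ones. Thus $L_x$ is affine on $Q$, with matrix

$$B=\nabla f(x_+)P+I-P,\qquad \|B\|\le\beta(x)\stackrel{\rm def}{=}1+\|\nabla f(x_+)\| .$$

The restriction of $A_x$ to $Q$ is therefore quadratic, with gradient $\nabla_QA_x(y)\stackrel{\rm def}{=}B^TL_x(y)$, and

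$$A_x(z)\le A_x(y)+\langle\nabla_QA_x(y),z-y\rangle+\tfrac12\beta(x)^2\|z-y\|^2,\qquad y,z\in Q. \tag{1}$$

For fixed $x$, differentiability of $f$ at $x_+$ gives $f_+(z)=L_x(z)+o(\|z-x\|)$. Given a direction $d$, let $Q$ be any orthant that contains $x+td$ for all small $t\ge0$. Then the directional derivatives are $f_+'(x;d)=Bd$ and

$$\theta'(x;d)=\langle f_+(x),f_+'(x;d)\rangle=\langle\nabla_QA_x(x),d\rangle . \tag{2}$$

**Definition 2.1** *A point $x$ is* stationary *if $\theta'(x;d)\ge0$ for all $d$. It is a* Gauss–Newton point *if $d=0$ minimizes $\|f_+(x)+f_+'(x;d)\|$ over $\mathbb R^n$.*

The two notions coincide, because for every $d$ and $t\ge0$,

$$\tfrac12\|f_+(x)+f_+'(x;td)\|^2=\theta(x)+t\,\theta'(x;d)+\tfrac12t^2\|f_+'(x;d)\|^2 .$$

## 3 Projected Gradient Paths

Fix constants $\gamma_1>0$, $\gamma_2,\sigma,\mu_0\in(0,1)$ and $0<\mu_1\le\mu_2<1$. The restriction $\mu_0<\mu_1$ made in [5] will not be needed.

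### 3.1 One orthant and $n$ rays

Let $x$ lie in the orthant $\mathcal O=\{z: s_iz_i\ge0,\ i=1,\dots,n\}$, where $s_i=\pm1$. Put $y^0=x$ and $C_0=\mathcal O_0=\mathcal O$. For $j=1,\dots,n$, let $\mathcal O_j$ be the orthant obtained by reversing the sign $s_j$, and put

$$y^j=x-x_je^j,\qquad N_j=\{-ts_je^j:t\ge0\},\qquad C_j=y^j+N_j .$$

So $y^j$ is the projection of $x$ onto the $j$th facet of $\mathcal O$, and $C_j$ is the outward normal ray from that point. In every case $y^j\in C_j\subset\mathcal O_j$. For $j=0,\dots,n$ and $\alpha\ge0$, define

$$g^j=\nabla_{\mathcal O_j}A_x(y^j),\qquad y^j(\alpha)=\pi_{C_j}(y^j-\alpha g^j),$$

$$D_j(\alpha)=\langle g^j,\,y^j-y^j(\alpha)\rangle,\qquad T_j(\alpha)=A_x(y^j)-\mu_0D_j(\alpha).$$

These are the paths of [5]: by (2), $g^0$ is the gradient at $x$ of the restriction of $\theta$ to $\mathcal O$, and for $j\ge1$ we have $y^j(\alpha)=y^j+\alpha\pi_{N_j}(-g^j)$. The number $T_j(\alpha)$ is the target that $\theta(y^j(\alpha))$ must meet in the path search.

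Since $C_j$ is a product of closed intervals, each coordinate of the path moves at constant speed until it reaches a bound. With $b_i=\sup\{t\ge0: y^j-tg^j_ie^i\in C_j\}\in[0,\infty]$, we have

$$[y^j(\alpha)-y^j]_i=-\min\{\alpha,b_i\}\,g^j_i,\qquad D_j(\alpha)=\sum_{i=1}^n\min\{\alpha,b_i\}\,(g^j_i)^2. \tag{3}$$

Call the index $j$ *moving* if its path is not constant. By (3), this happens exactly when $\langle g^j,v\rangle<0$ for some feasible direction $v$ of $C_j$ at $y^j$, that is, when $y^j$ is nonstationary for minimizing $A_x$ over $C_j$. We use three properties.

**(P1)** $D_j$ is nonnegative and nondecreasing, and $\|y^j(\alpha)-y^j\|^2\le\alpha D_j(\alpha)$.

**(P2)** If $j$ is moving, then $D_j(\alpha)>0$ for all $\alpha>0$, and there is a vector $d$ with $y^j(\alpha)=y^j+\alpha d$ for all small $\alpha\ge0$. Otherwise $D_j\equiv0$.

**(P3)** For fixed $\mathcal O$ and $j$, the quantities $y^j(\alpha)$, $D_j(\alpha)$ and $T_j(\alpha)$ are jointly continuous in $(x,\alpha)\in\mathcal O\times[0,\infty)$.

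The first two are read off from (3). The third holds because $y^j$, $A_x(y^j)$ and $g^j$ are continuous in $x$, and the projections $\pi_{\mathcal O}$ and $\pi_{N_j}$ are continuous and do not depend on $x$.

### 3.2 Step sizes

For a moving index $j$, a step $\alpha>0$ is *admissible* if it obeys the projected gradient rule of [4], as used in [5]. This requires

$$A_x(y^j(\alpha))\le A_x(y^j)-\mu_1D_j(\alpha), \tag{4}$$

and either $\alpha\ge\gamma_1$, or $\alpha\ge\gamma_2\bar\alpha$ for some $\bar\alpha>0$ with

$$A_x(y^j(\bar\alpha))> A_x(y^j)-\mu_2D_j(\bar\alpha). \tag{5}$$

**Lemma 3.1** *Each moving index has an admissible step, and every admissible step is at least*

$$\lambda(x)\stackrel{\rm def}{=}\min\{\gamma_1,\ 2\gamma_2(1-\mu_2)/\beta(x)^2\}.$$

**Proof** By (1) and (P1),

$$A_x(y^j(\alpha))\le A_x(y^j)-\bigl(1-\tfrac12\alpha\beta(x)^2\bigr)D_j(\alpha).$$

So any step in $(0,\,2(1-\mu_2)/\beta(x)^2]$ satisfies (4) and violates (5), which gives the lower bound. For existence, take the first of $\gamma_1,\gamma_1\gamma_2,\gamma_1\gamma_2^2,\dots$ that satisfies (4). Its predecessor, if it has one, violates (4) and hence satisfies (5), since $\mu_1\le\mu_2$. □

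### 3.3 Descent indices

Call $j$ a *descent index* at $x$ if $j$ is moving and $y^j=x$.

**Lemma 3.2** *Let $\mathcal O$ be any orthant containing $x$. There is a descent index at $x$ if and only if $x$ is nonstationary. Each descent index $j$ satisfies*

$$T_j(\alpha)<\theta(x)\ \text{ for all }\alpha>0,\qquad \theta(y^j(\alpha))<T_j(\alpha)\ \text{ for all small }\alpha>0. \tag{6}$$

**Proof** Let $j$ be a descent index. Then $A_x(y^j)=\theta(x)$, so the first inequality follows from (P2). For small $\alpha>0$, (P2) also gives $y^j(\alpha)=x+\alpha d\in\mathcal O_j$ and $D_j(\alpha)=c\alpha$, where $c=-\langle g^j,d\rangle>0$. By (2), $\theta'(x;d)=-c$, so $x$ is nonstationary and

$$\theta(y^j(\alpha))=\theta(x)-c\alpha+o(\alpha),\qquad T_j(\alpha)=\theta(x)-\mu_0c\alpha .$$

As $\mu_0<1$, the second inequality follows.

Conversely, suppose $\theta'(x;d)<0$. An orthant that contains $x+td$ for small $t\ge0$ also contains each $x+td_ie^i$, so (2) gives $\theta'(x;d)=\sum_i\theta'(x;d_ie^i)$. Hence $\theta'(x;v)<0$ for some $v=d_ie^i$. If $x+tv\in\mathcal O$ for small $t>0$, take $j=0$. Otherwise $x_i=0$ and $s_id_i<0$, and we take $j=i$. Either way, $y^j=x$ and $v$ is a feasible direction of $C_j$ at $x$. By (2), $\langle g^j,v\rangle=\theta'(x;v)<0$, so $j$ is moving. □

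## 4 Convergence of the Algorithm

### 4.1 The algorithm has NSR

The following is Algorithm 2 of [5], with the opening pass of its loop written out as an initialization.

**Algorithm.** Given the iterate $x=x^k$, compute $x^{k+1}$ in two parts.

**Part I.** Choose any orthant $\mathcal O$ containing $x$. For $j=0,\dots,n$, let $\alpha_j$ be any admissible step if $j$ is moving, and let $\alpha_j=0$ otherwise.

**Part II.** Let $\mathcal M=\{0,\dots,n\}$, and delete $0$ from $\mathcal M$ if $\alpha_0=0$. Repeat these steps.

1. If $\mathcal M=\emptyset$, STOP.
2. Choose $\ell\in\mathcal M$ with the least target $T_\ell(\alpha_\ell)$.
3. If $\theta(y^\ell(\alpha_\ell))\le T_\ell(\alpha_\ell)$, *accept*: set $x^{k+1}=y^\ell(\alpha_\ell)$ and leave the loop.
4. Otherwise *reject*: replace $\alpha_\ell$ by $\sigma\alpha_\ell$, and then delete $\ell$ from $\mathcal M$ if $\alpha_\ell\le\|y^\ell-x\|$.

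By steps 2 and 3, at the moment of acceptance,

$$\theta(x^{k+1})\le T_j(\alpha_j)\qquad\text{for every } j\in\mathcal M. \tag{7}$$

**Definition 4.1** *The algorithm has* nonstationary repulsion *if each nonstationary point $\bar x$ has a neighborhood $V$ such that, whenever $x^k\in V$, it produces an iterate $x^{k+1}$ with $\theta(x^{k+1})<\theta(\bar x)$, whatever choices are made in Parts I and II.*

**Theorem 4.2** (Ferris and Ralph [5, Theorem 4.3]) *Let $f$ be $C^1$ on $\mathbb R^n_+$.*

1. *The algorithm is well defined: Part I can be carried out, Part II ends after finitely many passes, and STOP occurs only at a Gauss–Newton point. If $x^k$ is nonstationary, then $\theta(x^{k+1})<\theta(x^k)$.*
2. *The algorithm has NSR.*

**Proof** *Statement 1.* Part I can be carried out by Lemma 3.1. In Part II, each rejection of $j$ multiplies $\alpha_j$ by $\sigma$. A descent index is therefore rejected only finitely often, by (6). Any other index has $\alpha_j=0$ or $y^j\ne x$, so it is deleted after finitely many rejections. Hence the loop ends.

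If $x$ is nonstationary, Lemma 3.2 provides a descent index $j$. It is never deleted, because $\alpha_j>0=\|y^j-x\|$ throughout. So STOP does not occur, and (7) and (6) give $\theta(x^{k+1})<\theta(x)$.

*Statement 2.* Let $\bar x$ be nonstationary. There are finitely many orthants, and those that do not contain $\bar x$ miss a neighborhood of it. It is therefore enough to fix an orthant $\mathcal O\ni\bar x$ and to consider iterates $x\in\mathcal O$ for which Part I chooses $\mathcal O$.

Let $j$ be a descent index at $\bar x$ for this orthant. By (P2) and (6), we can fix $a>0$ so small that the following inequalities hold at $x=\bar x$:

$$\begin{gathered}
D_j(a)>0,\qquad \lambda(x)>a,\qquad \|y^j-x\|<\sigma a,\qquad T_j(\sigma a)<\theta(\bar x),\\
\max_{\sigma a\le\alpha\le a}\bigl[\theta(y^j(\alpha))-T_j(\alpha)\bigr]<0 .
\end{gathered} \tag{8}$$

Keep $\mathcal O$, $j$ and $a$ fixed. Each left-hand side is a continuous function of $x\in\mathcal O$, by (P3), the continuity of $\lambda$ and $\theta$, and the compactness of $[\sigma a,a]$. So (8) holds for all $x\in\mathcal O$ near $\bar x$.

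Run the algorithm from such an $x$. By the first two inequalities, $j$ is moving and Part I gives $\alpha_j>a$ (Lemma 3.1). By the last inequality, no value of $\alpha_j$ in $[\sigma a,a]$ is rejected. Thus $\alpha_j$ is reduced only while it exceeds $a$, and it always stays above $\sigma a$. By the third inequality, $j$ is never deleted. The loop therefore ends with an acceptance, and (7), (P1) and the fourth inequality give

$$\theta(x^{k+1})\le T_j(\alpha_j)\le T_j(\sigma a)<\theta(\bar x). \qquad\square$$

### 4.2 Limit points

By Lemma 3.2, $x^k$ is a Gauss–Newton point exactly when Part I returns $\alpha_j=0$ for every $j$ with $y^j=x^k$. Such iterates can thus be recognized at no extra cost. The next result is deduced from NSR as in [5, Theorem 3.2].

**Corollary 4.3** *Let $f$ be $C^1$ on $\mathbb R^n_+$, and halt the algorithm if an iterate is a Gauss–Newton point. Then it either halts at such a point or generates an infinite sequence, every limit point of which is a Gauss–Newton point.*

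**Proof** If the algorithm never halts, then $\theta(x^k)$ decreases by statement 1 of Theorem 4.2. A limit point $\bar x$ therefore satisfies $\theta(x^k)\ge\theta(\bar x)$ for all $k$. If $\bar x$ were nonstationary, NSR would give $\theta(x^{k+1})<\theta(\bar x)$ for some $k$, a contradiction. □

### 4.3 Examples

Our first example shows why the interval in (8) is kept away from zero. Let $n=1$, $f(z)=1+z+z^2$ and $\mathcal O=\mathbb R_+$. The point $\bar x=0$ is nonstationary, and its only descent index is $j=1$. For $0<x<1$ we have $y^1=0$ and

$$T_1(0)=\tfrac12(1-x^2)^2<\tfrac12=\theta(y^1).$$

So all sufficiently small steps along the ray fail the acceptance test, however close $x$ is to $\bar x$.

The second example concerns the halting rule in Corollary 4.3. Part II need not reach STOP at a Gauss–Newton point, and it may increase the residual there. Let $n=1$ and $f(z)=1-z$, so that $f_+(x)=1-|x|$ and $A_x=\theta$. Take $\gamma_1=1$, $\mu_1=\mu_2=\frac14$ and $\mu_0=\frac18$.

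At the zero $x=1$ of $f_+$, the index $0$ is deleted. The ray is $y^1(\alpha)=-\alpha$, and the step $\alpha_1=\frac32$ is admissible. It is accepted because $\theta(-\frac32)=\frac18\le\frac5{16}=T_1(\frac32)$.

At $x=-\frac32$, the steps $\alpha_0=1$ and $\alpha_1=\frac32$ are admissible, with targets $\frac3{32}$ and $\frac5{16}$. The first is chosen and accepted, and it leads to $x=-1$. By symmetry, the iterates can cycle through $1,-\frac32,-1,\frac32$, and the limit points $\pm\frac32$ are nonstationary.

The statement about limit points in [5] must therefore be read with the halting rule. Theorem 4.2 holds with or without it.
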